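# A Short Proof of 3-D Relative Localizability from Angles and Self-Displacements under Horizontal Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Chen, Cui and Mei (2026) state that, under three standing assumptions, a tetrahedrally angle rigid multi-robot system is relatively localizable from interior angles and self-displacements. Their proof also uses connectivity and an additional condition in each tetrahedron. We give a short proof under weaker hypotheses than that proof uses. As in their theorem, measurements are exact and the robots share a vertical axis. We assume that the system is connected and that each tetrahedron has two nondegenerate projected triangles and satisfies an explicit excitation condition on its horizontal motion. The angles then leave one complex unknown per tetrahedron and time instant. These unknowns are found from two instants by one division when the frames are aligned, and from three instants by a $3\times3$ linear system otherwise. For every connected topology, the hypotheses hold for almost all motions. Some condition on the motion must be added to the three standing assumptions: we show by a counterexample that the theorem is false with those alone.

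**Keywords:** multi-robot systems, relative localizability, angle measurements, self-displacements, complex coordinates

## 1 Introduction

A team of robots can cooperate only if its members know where the others are and how their coordinate frames are turned. On-board sensors usually supply only part of this information, and the rest must be inferred from motion. Relative localizability asks when that inference has a unique answer.

Earlier work can be grouped by the measurements it uses. The first group combines odometry with distances or with bearings expressed in each robot's frame. Trawny et al. (2010) compute the transformation between two robots algebraically. De et al. (2026) give a closed-form estimator for robots with a common vertical axis, and Presenza et al. (2026) give a locally convergent observer. The second group uses interior angles, which do not depend on the observer's frame. Kennedy et al. (2012), Kennedy and Taylor (2014) and Chen et al. (2022) turn such angles into linear constraints on a static network. Chen et al. (2025) add self-displacements and introduce relative localizability for planar robots.

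The closest work is Liang et al. (2026), abbreviated LCCM below. Its main theorem (LCCM, Theorem 3) asserts that a tetrahedrally angle rigid system in 3-D is relatively localizable. The proof starts from a six-row angle-induced equation and a rank lemma. For aligned frames it evaluates minors of a $6\times3$ trigonometric matrix (LCCM, Theorem 1). For unaligned frames it assumes that a $12\times9$ matrix $Q_2$ has full column rank (LCCM, Theorem 2). It then passes from one tetrahedron to the next. We know of no other proof.

The printed statement omits the hypotheses of those two four-robot theorems, and it is false without some such hypothesis. We therefore do not prove it for all motions. We prove it for all motions covered by the original argument, and for more. The paper makes three contributions.

Firstly, we prove localizability of a connected system whose tetrahedra have nondegenerate projections and are horizontally excited (Theorem 3). The proof rests on one observation: *once the angles are known, a single complex number fixes the whole tetrahedron, heights included.* It needs no rank lemma, no minors and no vertical equations, and it uses no result of LCCM.

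Secondly, we show that the hypotheses used by LCCM imply ours (Proposition 1). The comparison also makes their rank condition on $Q_2$ explicit, which they report having been unable to do.

Lastly, we show that for a connected topology our hypotheses hold for almost all motions (Proposition 2), and we give a counterexample to the printed statement (Proposition 3).

Several ingredients are borrowed. Describing planar shapes by complex ratios is the basis of the complex Laplacian method (Lin et al. 2014; Fang et al. 2023), and Fang and Xie (2024) split 3-D positions into a complex part and a height. Our elimination of the unknown orientation uses weights of the same kind, applied to three successive positions of one robot. Treating that orientation as a linear unknown comes from Chen et al. (2025) and LCCM. The final passage between tetrahedra is that of LCCM. The simplification lies in the four-robot step.

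Section 2 fixes the model, Section 3 develops the theory, and Section 4 compares it with the original theorem. Section 3 and Appendices I–IV contain the entire proof of Theorem 3.

## 2 Preliminaries and problem formulation

### 2.1 Notations

We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, the second factor being vertical, and write $\iota=\sqrt{-1}$. A unit complex number $r$ acts as the rotation $r\cdot(z,h)=(rz,h)$.

**Table 1.** Symbols

| Symbol | Meaning |
|---|---|
| $\Sigma_a$ | Fixed local frame of robot $a$ |
| $p^a_{ba}[k]$ | Vector from $a$ to $b$ at instant $k$, expressed in $\Sigma_a$ |
| $r_{ba}$ | Unit complex number converting vectors from $\Sigma_b$ to $\Sigma_a$ |
| $\Delta p_a^a[k]$ | Displacement of $a$ from instant $k$ to $k+1$, expressed in $\Sigma_a$ |
| $\delta_a[k]\in\mathbb C$ | Horizontal part of $\Delta p_a^a[k]$ |
| $\alpha_{abc}$ | Angle at $b$ in the triangle $abc$ |
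| $\alpha_{aiZ}$ | Angle between the ray from $i$ to $a$ and the upward vertical |

### 2.2 Angle and self-displacement measurements

All frames are right-handed and have the same upward $Z$-axis. They are *aligned* if every $r_{ba}$ equals $1$. Each robot measures its self-displacements, and these satisfy

$$p^i_{ai}[k+1]=p^i_{ai}[k]+r_{ai}\cdot\Delta p_a^a[k]-\Delta p_i^i[k]. \tag{1}$$

For four robots $i,j,m,s$, let $j',m',s'$ be the projections of $j,m,s$ onto the horizontal plane through $i$. As in LCCM (Section 3.1), the measured angles are:

- the angles of the four faces;
- the angles $\alpha_{jiZ}$, $\alpha_{miZ}$, $\alpha_{siZ}$;
- the angles of the projected triangles $ij's'$ and $im's'$.

For $a\in\{j,m\}$, the angle $\alpha_{s'ia'}$ is signed and runs counterclockwise from $is'$ to $ia'$. The other angles are unsigned. All measurements are exact.

### 2.3 Multi-robot system definition

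A system $(\mathcal V,\mathcal T)$ consists of robots $\mathcal V=\{1,\dots,n\}$ and a set $\mathcal T$ of labeled quadruples $ijms$, called *tetrahedra*, whose angles are measured. It is *connected* if any two robots are joined by a chain of tetrahedra in which consecutive members share a robot.

LCCM call $\mathcal T$ *tetrahedrally angle rigid* if each tetrahedron is nonplanar and shares at least two robots with another one. Their proof reaches all robots by moving between overlapping tetrahedra, so it takes connectivity as part of this notion. Connectivity is necessary, since otherwise one component could be translated without changing any measurement.

### 2.4 Problem formulation

A *motion* is a choice of the robots' positions at all instants, together with their frames. We number the instants of the observation window from $0$.

**Definition 1.** The system is *$d$-step relatively localizable* along a motion if every motion with the same measurements over the instants $0,\dots,d-1$ has the same $p^a_{ba}[k]$ and $r_{ba}$, for all $a,b\in\mathcal V$ and $0\le k<d$. If some frames are known to be aligned, only motions respecting this are compared.

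## 3 Linear relative localization theory

We need one geometric assumption, which consists of parts b) and c) of LCCM's Assumption 1.

**Assumption 1.** At the instants considered, neither $i,j',s'$ nor $i,m',s'$ are collinear.

This can be read off the measured angles, so it also holds for any other motion with the same measurements.

### 3.1 Angle-induced parametrization

Fix a tetrahedron $ijms$ and write $p^i_{ai}=(z_a,h_a)$ for $a\in\{j,m,s\}$. At each instant, define from the measurements

$$u_s=1,\qquad u_a=\frac{\sin\alpha_{a's'i}}{\sin\alpha_{s'a'i}}\,e^{\iota\alpha_{s'ia'}}\quad(a=j,m),\qquad v_a=|u_a|\cot\alpha_{aiZ}\quad(a=j,m,s).$$

**Lemma 1.** *Under Assumption 1, the nonzero complex number $\lambda[k]=z_s[k]$ satisfies*

$$p^i_{ai}[k]=\big(\lambda[k]\,u_a[k],\ |\lambda[k]|\,v_a[k]\big),\qquad a\in\{j,m,s\}. \tag{2}$$

Appendix I gives the proof. By (2), it is enough to find $\lambda[k]$ and the orientations. Inserting (2) into the horizontal part of (1) gives the only equation we need:

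$$\lambda[k+1]\,u_a[k+1]-\lambda[k]\,u_a[k]=r_{ai}\,\delta_a[k]-\delta_i[k],\qquad a\in\{j,m,s\}. \tag{3}$$

### 3.2 Relative localization among four robots

#### 3.2.1 Aligned frames

Here $r_{ai}=1$, and (3) at $k=0$ has only the two unknowns $\lambda[0]$ and $\lambda[1]$. We use the following excitation condition.

**(E1)** The four frames are known to be aligned, and $u_b[1]\ne u_b[0]$ for some $b\in\{j,m\}$.

In words, the horizontal projection of the four robots changes shape.

**Theorem 1.** *Under Assumption 1 and (E1), the four robots are 2-step relatively localizable. Their relative positions are given by (2), with*

$$\lambda[0]=\frac{\delta_b[0]-\delta_i[0]-u_b[1]\big(\delta_s[0]-\delta_i[0]\big)}{u_b[1]-u_b[0]},\qquad \lambda[1]=\lambda[0]+\delta_s[0]-\delta_i[0]. \tag{4}$$

See Appendix II for the proof.

#### 3.2.2 Unaligned frames

Now $r_{ai}$ is unknown, but it is the same in both steps. Multiply (3) at $k=0$ by $\delta_a[1]$, and subtract (3) at $k=1$ multiplied by $\delta_a[0]$. The orientation cancels, leaving

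$$M\,\big(\lambda[0],\lambda[1],\lambda[2]\big)^{\mathrm T}=q, \tag{5}$$

where the rows of $M\in\mathbb C^{3\times3}$ and $q\in\mathbb C^3$, indexed by $a\in\{j,m,s\}$, are

$$M_a=\Big(-\delta_a[1]\,u_a[0],\ \ \big(\delta_a[0]+\delta_a[1]\big)u_a[1],\ \ -\delta_a[0]\,u_a[2]\Big),\qquad q_a=\delta_a[0]\,\delta_i[1]-\delta_a[1]\,\delta_i[0].$$

Both $M$ and $q$ are computed from the measurements. The excitation condition is now:

**(E2)** $\det M\ne0$.

**Theorem 2.** *Under Assumption 1 and (E2), the four robots are 3-step relatively localizable. Their relative positions are given by (2) and the solution of (5). For each $a\in\{j,m,s\}$ there is a $k\in\{0,1\}$ with $\delta_a[k]\neq0$, and for such $k$,*

$$r_{ai}=\frac{\lambda[k+1]\,u_a[k+1]-\lambda[k]\,u_a[k]+\delta_i[k]}{\delta_a[k]}. \tag{6}$$

See Appendix III for the proof.

### 3.3 Relative localizability of general multi-robot systems

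**Theorem 3.** *Let $(\mathcal V,\mathcal T)$ be connected. Suppose that each tetrahedron satisfies Assumption 1 and one of (E1), (E2). Then the system is 3-step relatively localizable. If every tetrahedron satisfies (E1), it is 2-step relatively localizable.*

Appendix IV completes the proof.

**Remark 1.** Once a relative position and orientation are known at one instant, (1) gives them at every other instant. Different tetrahedra may therefore be excited in different parts of a longer window, and the system is then localizable over that window.

## 4 Relation to the original theorem

LCCM make three standing assumptions.

- **(A1)** Each tetrahedron is nonplanar and satisfies our Assumption 1.
- **(A2)** The robots of a tetrahedron can communicate.
- **(A3)** No tetrahedron is *strongly similar* to itself at two distinct instants, meaning that it has the same face angles and the same sign of volume.

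Their Theorem 3 says that (A1)–(A3) and tetrahedral angle rigidity imply relative localizability. Its proof applies their Theorem 1 or 2 in every tetrahedron, and each of these has a further hypothesis.

- **(H1)** The frames are aligned. For $a=j$ or $a=m$, an angle of the triangle $ia's'$ changes between instants $0$ and $1$, and an accompanying inequality involving angles with the vertical holds.
- **(H2)** The matrix $Q_2$ has full column rank. Its definition is recalled in Appendix V and requires $h_j[0]h_s[0]\ne0$.

### 4.1 The original hypotheses imply horizontal excitation

Write $h[k]=(h_j[k],h_m[k],h_s[k])$.

**Proposition 1.** *Assume (A1).*

*a) (H1) implies (E1).*

*b) Suppose that $Q_2$ is defined. Then (H2) holds if and only if (E2) holds and at least one of $h[1],h[2]$ is not a multiple of $h[0]$.*

The proof is in Appendix V. Thus Theorem 3 covers every case established by the proof in LCCM, with the same step counts as in their Proposition 1.

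**Remark 2.** The inclusion is strict. If each robot keeps a constant altitude, (H2) fails by part b), whereas (E1) and (E2) involve only the horizontal motion. Our proof uses neither nonplanarity nor (A3), and (A2) matters only for carrying out the computation on board.

### 4.2 Almost all motions are excited

**Proposition 2.** *Fix a connected system $(\mathcal V,\mathcal T)$ and the robots' frames. Outside the zero set of a nonzero polynomial in the positions at instants $0,1,2$, every tetrahedron satisfies Assumption 1 and (E2), and also (E1) if the frames are known to be aligned.*

The proof is in Appendix VI. For connected systems, the conclusion of LCCM's Theorem 3 therefore holds for all motions outside a set of measure zero.

### 4.3 The standing assumptions alone are insufficient

**Proposition 3.** *For every system $(\mathcal V,\mathcal T)$ with $n\ge4$, there are two motions with aligned frames that satisfy (A1) and (A3), produce the same measurements at all instants $k\ge0$, and have different relative positions.*

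The two motions are

$$p_a^{\pm}[k]=\big((\pm1+\iota k)\,w_a,\ a^3\big),\qquad w_a=a+\iota a^2,\qquad a=1,\dots,n, \tag{7}$$

with all frames parallel to the global one. They are verified in Appendix VII. Since (A2) does not restrict the motion, the printed theorem is false, whatever the number of steps.

In (7) every tetrahedron changes shape, but its horizontal projection does not. This is the case that (A3) admits and (E1) excludes.

**Remark 3.** The counterexample concerns the interior-angle model in which the theorem is stated. Azimuths measured in the local frames, as used by De et al. (2026), carry more information and would distinguish the two motions.

## 5 Conclusion

With exact measurements, a common vertical axis and nondegenerate projections, the angles reduce each tetrahedron to one complex unknown per instant. Under horizontal excitation, the self-displacements determine these unknowns, and connectivity extends the result to the whole system. The excitation conditions are weaker than those used in the original proof and hold for almost all motions. They are sufficient conditions, and we do not claim that they are necessary.

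## Appendix I: Proof of Lemma 1

By Assumption 1, $z_j,z_m,z_s$ are nonzero. For $a\in\{j,m\}$, the law of sines in the triangle $ia's'$ gives

$$\frac{|z_a|}{|z_s|}=\frac{\sin\alpha_{a's'i}}{\sin\alpha_{s'a'i}},$$

and the argument of $z_a/z_s$ is the signed angle $\alpha_{s'ia'}$. Hence $z_a=\lambda u_a$, which also holds for $a=s$. Finally, $h_a=|z_a|\cot\alpha_{aiZ}=|\lambda|v_a$. ∎

## Appendix II: Proof of Theorem 1

Take $k=0$ and $r_{ai}=1$ in (3). The equation for $a=s$ is the second formula in (4). Substituting it into the equation for $a=b$ gives the first. By (2), the vectors $p^i_{ai}[0]$ and $p^i_{ai}[1]$ are then functions of the measurements, and so are their differences. ∎

## Appendix III: Proof of Theorem 2

Since $M$ is invertible, (5) determines $\lambda[0],\lambda[1],\lambda[2]$, and (2) determines each $p^i_{ai}[k]$. An invertible matrix has no zero row, so $\delta_a[0]$ and $\delta_a[1]$ are not both zero. Solving (3) for $r_{ai}$ gives (6). For the other pairs, $r_{ba}=r_{bi}/r_{ai}$ and $p^a_{ba}=r_{ai}^{-1}\cdot(p^i_{bi}-p^i_{ai})$. ∎

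## Appendix IV: Proof of Theorem 3

Write $a\sim b$ if the measurements determine $p^a_{ba}[0]$ and $r_{ba}$. This is an equivalence relation, because

$$r_{ab}=r_{ba}^{-1},\qquad p^b_{ab}=-r_{ab}\cdot p^a_{ba},\qquad r_{ca}=r_{ba}\,r_{cb},\qquad p^a_{ca}=p^a_{ba}+r_{ba}\cdot p^b_{cb}.$$

By Theorem 1 or 2, the four robots of each tetrahedron are equivalent. By connectivity, all robots are equivalent. Equation (1) gives the relative positions at the later instants. Only the instants $0,1,2$ were used, and only $0,1$ if (E1) holds throughout. ∎

## Appendix V: Proof of Proposition 1

**a)** The triangle $ia's'$ is similar, with the same orientation, to the triangle with vertices $0,u_a,1$. If one of its angles changes, then $u_a$ changes.

**b)** We first recall $Q_2$. Consider the angle-induced equation of LCCM (their equation (2)) at instant $k$, with unknown relative positions $(\xi_a,\eta_a)\in\mathbb C\times\mathbb R$. Divide its horizontal rows by $\sin\alpha_{s'j'i}$ and $\sin\alpha_{s'm'i}$. Divide its vertical rows by $\sin\alpha_{mji}/\|p^i_{mi}\|$ and $\sin\alpha_{sji}/\|p^i_{si}\|$. These factors are nonzero by (A1). By the law of sines and $\cos\alpha_{aiZ}=h_a/\|p^i_{ai}\|$, the equation becomes

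$$\xi_j=u_j[k]\,\xi_s,\qquad \xi_m=u_m[k]\,\xi_s,\qquad h_m[k]\,\eta_j=h_j[k]\,\eta_m,\qquad h_s[k]\,\eta_j=h_j[k]\,\eta_s. \tag{8}$$

LCCM solve (8) at $k=0$ for the positions of $j$ and $m$, which is possible exactly when $h_j[0]h_s[0]\ne0$. They then use (1) to substitute into (8) at $k=1,2$. The matrix $Q_2$ is the coefficient matrix of the resulting system in the unknowns $p^i_{si}[0],r_{ji},r_{mi},r_{si}$, with the orientations treated as unconstrained elements of $\mathbb R^2=\mathbb C$. Their sign convention for relative positions does not affect its rank.

The homogeneous system splits into a horizontal and a vertical part. Hence (H2) holds exactly when both parts have only the zero solution.

*Horizontal part.* By (8), the horizontal positions at instant $k$ have the form $\mu_k u_a[k]$. The solutions therefore correspond bijectively to the solutions $(\mu,\rho)\in\mathbb C^3\times\mathbb C^3$ of

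$$\mu_{k+1}u_a[k+1]-\mu_k u_a[k]=\rho_a\,\delta_a[k],\qquad k=0,1,\quad a\in\{j,m,s\}. \tag{9}$$

Suppose $\det M\ne0$. Eliminating $\rho_a$ as in (5) gives $M\mu=0$, so $\mu=0$. Since $M$ has no zero row, $\rho=0$ as well.

Suppose $\det M=0$. If $\delta_a[0]=\delta_a[1]=0$ for some $a$, then $\rho_a=1$, with all other unknowns zero, solves (9). Otherwise choose $\mu\ne0$ with $M\mu=0$. Row $a$ of this equation says that the two left-hand sides of (9) form a vector proportional to the nonzero vector $(\delta_a[0],\delta_a[1])$. Taking $\rho_a$ to be the factor of proportionality gives a nonzero solution.

So the horizontal part has only the zero solution exactly when (E2) holds.

*Vertical part.* In the homogeneous system, $(\eta_j,\eta_m,\eta_s)$ is the same at all three instants. By (8) at $k=0$, it is a multiple of $h[0]$. A nonzero solution thus exists exactly when $h[0]$ satisfies the last two equations of (8) for $k=1,2$. Since $h_j[0]\ne0$, those equations say that $h[k]=(h_j[k]/h_j[0])\,h[0]$. They hold exactly when both $h[1]$ and $h[2]$ are multiples of $h[0]$. ∎

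## Appendix VI: Proof of Proposition 2

Fix a tetrahedron, and let $x_a[k]\in\mathbb C$ be the horizontal position of robot $a$ in $\Sigma_i$, so that $z_a=x_a-x_i$. Assumption 1 fails only where one of the nonzero real polynomials $\operatorname{Im}(z_j[k]\overline{z_s[k]})$, $\operatorname{Im}(z_m[k]\overline{z_s[k]})$ vanishes. Under Assumption 1, the inequality in (E1) holds wherever $z_j[1]z_s[0]-z_j[0]z_s[1]\ne0$.

For (E2), multiply row $a$ of $M$ by $r_{ai}$ and column $k$ by $\lambda[k]$. The entries become

$$\big(x_a[k+1]-x_a[k+2]\big)\big(x_a[k]-x_i[k]\big),$$

with instants read modulo $3$. The determinant of this matrix is a polynomial in the $x_a[k]$. At

$$x_i=(0,1,2),\qquad x_j=(3,1,2),\qquad x_m=(0,3,2),\qquad x_s=(0,1,3),$$

the matrix is $\operatorname{diag}(-3,4,-1)$, so the polynomial is not identically zero. The product of the squared moduli of all these polynomials, over all tetrahedra, is the required nonzero real polynomial. ∎

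## Appendix VII: Proof of Proposition 3

*The measurements agree.* In both motions (7), every self-displacement of robot $a$ equals $(\iota w_a,0)$. At instant $k$, the configuration $p^-[k]$ is obtained from $p^+[k]$ by rotation about the $Z$-axis through the unit complex number $(-1+\iota k)/(1+\iota k)$. This rotation preserves every measured angle, signed or unsigned.

*The relative positions differ.* At $k=0$, the horizontal part of $p^a_{ba}$ is $w_b-w_a\ne0$ in one motion and its negative in the other.

*(A1) holds.* By the Vandermonde determinant, no four of the points $(a,a^2,a^3)$ are coplanar and no three of their projections are collinear. The invertible maps $(z,h)\mapsto((\pm1+\iota k)z,h)$ preserve both properties.

*(A3) holds.* Suppose that, in one of the motions, a tetrahedron has the same face angles at instants $k\ne l$. Its faces are then similar at the two instants. Adjacent faces share an edge, so all six edge lengths are multiplied by a common factor. The unique affine map between the two tetrahedra is therefore a similarity. But this map is

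$$(z,h)\mapsto(cz,h),\qquad c=\frac{\pm1+\iota l}{\pm1+\iota k},$$

and $|c|\ne1$ because $k$ and $l$ are distinct and nonnegative. It scales horizontal lengths by $|c|$ and preserves vertical ones, a contradiction. ∎
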